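# How Many Predictions Does an Expert Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian random-walk model of Ban, Azar and Mansour, an expert of known quality $q$, paid by the logarithmic scoring rule, earns about $\frac12 q\log T$ by predicting in each of $T$ periods. We determine what he must give up when limited to $k$ predictions, which he may time adaptively and whose means he may misreport. For fixed $q\in(0,1)$ and $\log T\ll k\ll T$, his loss is $(c+o(1))\log^2(T/k)/k$. If the market ignores his timing, then $c=q(1-q)/12$. If its quote takes into account his decision to speak, then $c=q\min\{1+q,\,3-3q\}/12$.

In the latter market the optimal strategy changes at $q=\frac12$, from a threshold rule to a fixed calendar. We also show that predicting truthfully at the powers of an integer $\rho\ge2$, with $T=\rho^{k-1}$, is an exact equilibrium of this market for every $k$ if and only if $\rho\le q/(1-q)$.

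## 1 Introduction

An analyst may follow a company every day and yet publish only a handful of forecasts. Reports take effort, and an audience has limited attention. We ask how many forecasts he needs in order to collect nearly the full value of his knowledge, and when he should issue them.

We work in the model of Ban, Azar and Mansour (2017). A market price performs a Gaussian random walk that ends, $T$ periods later, at the *outcome*. An expert knows a part of the remaining walk, accounting for a fraction $q$ of its variance. He is paid for each prediction by the improvement it makes in the log-likelihood of the outcome. Those authors proved that he should predict truthfully in every period, and that this earns
$$\Xi(T)=\frac12\sum_{t=1}^T\log\frac{t}{t-q}=\frac q2\log T+O(1).$$

### 1.1 A Budget of Predictions

That strategy uses $T$ predictions. A single, optimally timed prediction earns only about $q\log\log T$ (Azar, Ban and Mansour 2016). We give the expert a budget of $k$ predictions, to spend whenever he likes, and call the difference between $\Xi(T)$ and his expected reward his *shortfall*.

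The theorem on repeated predictions assumes that the permitted periods are fixed in advance, so it does not cover this problem. With a budget, speaking today uses up an opportunity to speak later.

### 1.2 What the Market Reads into Timing

Once timing depends on private signals, it carries information. We consider two attitudes to this.

A *passive* market disregards timing. It adopts each prediction and then updates on public signals alone. This is the updating rule of the two papers above.

A *wary* market knows that its quote is scored only if the expert chooses to speak, and quotes accordingly. The expert is then paid for what he says, and not for what can be inferred from his decision to say it. The two markets coincide when the expert is truthful and his schedule is known.

### 1.3 The Expert's Dilemma

The expert could follow a *calendar*, a list of periods chosen in advance. He could instead follow a *threshold rule*, and speak when enough private news has accumulated. A calendar wastes predictions in periods when he has little to say. A threshold rule avoids this, but tells a wary market the size of his news, leaving him only its sign to sell. He might also distort one prediction to make the next more valuable.

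### 1.4 Summary of Results

Fix $q\in(0,1)$, and suppose $k/\log T\to\infty$ and $T/k\to\infty$. Theorem 2 shows that the smallest possible shortfall is $(c+o(1))\log^2(T/k)/k$, with the following constants.

| Market | Constant $c$ | Attained by |
|---|---|---|
| Passive | $q(1-q)/12$ | a threshold rule |
| Wary, $q\le\frac12$ | $q(1+q)/12$ | a threshold rule |
| Wary, $q\ge\frac12$ | $q(1-q)/4$ | a calendar |

The lower bounds allow adaptive timing, randomization and false means. The strategies that attain them are truthful. In particular, $\Theta(\log^2T)$ predictions are necessary and sufficient to come within a fixed amount of $\Xi(T)$.

Theorem 1 treats smaller budgets in the wary market, where $T=\lfloor\rho^{k-1}\rfloor$ for a fixed $\rho>1$. If $\rho\le q/(1-q)$, the geometric calendar of ratio $\rho$ is optimal: exactly if $\rho$ is an integer, and up to an additive constant otherwise. If $\rho>q/(1-q)$, adaptive timing beats every calendar by $\Omega(k)$ for large $k$.

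*Example.* Let $q=\frac23$, $T=1024$ and $k=11$. In a wary market it is exactly optimal to predict truthfully when $1024,512,\dots,2,1$ periods remain, whatever the signals. These eleven predictions earn $2.58$, compared with $2.80$ for all $1024$.

In these two theorems, as in the original model, a prediction is a mean and its variance is common knowledge. Theorem 3 allows arbitrary predicted densities. It shows that the order of the lower bound persists when the market knows the expert's strategy and updates by Bayes' rule.

### 1.5 Related Literature

The closest works are Azar et al. (2016) and Ban et al. (2017), which treat $k=1$ and $k=T$. We know of no earlier analysis of the budgets in between.

Market scoring rules are due to Hanson (2003). Chen et al. (2010) showed that conditionally independent signals lead to prompt, truthful play under the logarithmic rule, and Chen and Waggoner (2016) extended this to informational substitutes. Ban (2018) classified the Gaussian Alice–Bob–Alice games. That paper, Kong and Schoenebeck (2018) and Anunrojwong et al. (2019) exploit the constant-sum structure of such games, as we do. In these works the opportunities to speak are given exogenously. The idea that a quote should be conditioned on the event of a trade comes from Glosten and Milgrom (1985).

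Calendars and thresholds have long been compared in control theory. Åström and Bernhardsson (2002) found that, for Brownian motion, threshold sampling reduces the mean squared error by a factor of three. Rabi, Moustakides and Baras (2012) studied a hard budget of samples. Our passive constant inherits this factor of three, and the quartic potential in Lemma 3 is the familiar one from fixed-cost control (e.g., Dixit 1991). Meister et al. (2022) showed that periodic sampling can beat a threshold scheme in consensus problems with many agents. In those problems the receiver cooperates with the sender. The transitions we find are caused by a receiver who uses the sender's timing against him.

### 1.6 Paper Organization

Section 2 defines the model and Section 3 collects basic calculations. Section 4 determines when a geometric calendar is optimal. Section 5 determines the cost of a budget. Section 6 concludes.

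## 2 Model

### 2.1 Market and Expert Signals

Fix $q\in(0,1)$, and write
$$p=1-q,\qquad r=q/p.$$
Periods are numbered $T,T-1,\dots,1$ in order of occurrence, and the outcome $X_0$ is revealed at time $0$. Let $A_i\sim N(0,q)$ and $B_i\sim N(0,p)$ be independent, and let $Z_i=A_i+B_i$. In period $t$ everyone observes $X_t$, and the expert also observes $Y_t$, where
$$X_t=X_0+\sum_{i\le t}Z_i,\qquad Y_t=X_0+\sum_{i\le t}B_i .$$
Under the flat prior of Ban et al. only price differences matter. We therefore measure prices from the opening price, so that $X_T=0$ and $X_0=-\sum_{i\le T}Z_i$.

### 2.2 Expert Strategy and Goal

Let $\mathcal F_t$ be the expert's information in period $t$, including any coins he has tossed. In each period the market quotes a density $f_t$ for $X_0$. The expert then either stays silent or announces a square-integrable, $\mathcal F_t$-measurable number $\hat y$. An announcement earns
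$$\log\frac{\phi_{\hat y,\,pt}(X_0)}{f_t(X_0)},$$
where $\phi_{m,v}$ is the $N(m,v)$ density. It is *truthful* if $\hat y=Y_t$. The expert makes at most $k$ announcements and maximizes his expected total reward.

### 2.3 Passive and Wary Markets

A *market strategy* chooses $f_t$ as a function of the public history. This consists of the prices through period $t$ and the expert's earlier actions, including silences.

The *passive* strategy quotes $N(X_t,t)$ before the first prediction. Afterwards it quotes the posterior obtained by taking the latest prediction as truthful and the timing as uninformative (Ban et al. 2017, Proposition 4). Let $R^{\rm pas}(T,k)$ be the supremum of the expert's expected reward against it.

A *wary* market minimizes the expert's expected reward. Because the scoring rule is proper, its best response is the Bayesian posterior given the public history and the event that the expert speaks now. An *equilibrium* is a saddle point of this zero-sum game. Define
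$$\underline R(T,k)=\sup_{\rm expert}\ \inf_{\rm market}\mathbb E[\text{reward}],\qquad 
\overline R(T,k)=\inf_{\rm market}\ \sup_{\rm expert}\mathbb E[\text{reward}].$$
Then $\underline R\le\overline R\le R^{\rm pas}$. We bound $\underline R$ from below and $\overline R$ from above, so we need no minimax theorem. Implicit constants may depend on $q$ and on other parameters declared fixed.

## 3 Preliminaries

### 3.1 Independent Signals

Let $\Delta_t=\frac1t-\frac1{t+1}$. Helmert's transformation turns the two walks into independent observations of the outcome.

**Lemma 1.** *The model is equivalent to the following one. The prior is $X_0\sim N(0,T)$. In period $T$ the expert observes $V_T=X_0+N(0,T/r)$. In each period $t<T$ everyone observes $U_t=X_0+N(0,1/\Delta_t)$, and the expert also observes $V_t=X_0+N(0,1/(r\Delta_t))$. The noises are independent of each other and of $X_0$. The expert's posterior in period $t$ is $N(Y_t,pt)$.*

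*Proof.* The variables $Z_i'=(B_i-pZ_i)/q$ are i.i.d. $N(0,1/r)$ and independent of the $Z_i$. Put $X'_t=(Y_t-pX_t)/q=X_0+\sum_{i\le t}Z_i'$, and
$$U_t=(t+1)X_t-tX_{t+1},\qquad V_t=(t+1)X'_t-tX'_{t+1},\qquad V_T=X'_T.$$
This change of variables preserves each party's information. The noise in $U_t$ is $Z_1+\dots+Z_t-tZ_{t+1}$, and similarly for $V_t$. These coefficient vectors have squared length $t(t+1)$, and are orthogonal to each other and to $(1,\dots,1)$. The independence and the variances follow.

The expert's posterior precision is $(1+r)/t=1/(pt)$. The precision-weighted sum of his observations telescopes to $(X_t+rX'_t)/t=Y_t/(pt)$. ∎

In these terms the passive market holds a mean $m$ and a precision $P$, initially $0$ and $1/T$. A *passive step* into period $t$ replaces them by
$$m'=m+\frac{\Delta_t}{P+\Delta_t}(U_t-m),\qquad P'=P+\Delta_t. \tag{1}$$
A prediction $\hat y$ in period $t'$ resets them to $\hat y$ and $1/(pt')$. Until the next prediction, the precision in period $t$ is then $1/t+r/t'$.

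### 3.2 The Reward of a Calendar

Suppose the expert predicts truthfully in periods fixed in advance. The passive quote is then the true posterior, so no market strategy pays him less than the passive one. His expected reward for a prediction is half the logarithm of the ratio of his precision to the market's. This is $\frac12\log\frac1p$ for the first prediction. For a prediction at $t$ following one at $t'$ it is $g(\log(t'/t))$, where
$$g(\ell)=-\tfrac12\log(p+qe^{-\ell})=\frac q2\ell-\frac{pq}4\ell^2+O(\ell^3). \tag{2}$$
These formulas are from Ban et al. (2017). They also apply to any single gap whose end is publicly determined when it begins.

The function $g$ is increasing and concave, and $g(0)=0$. Hence, if $T\le\rho^n$, no calendar with at most $n+1$ predictions earns more against the passive market than
$$C_n(\rho)=\tfrac12\log\tfrac1p+n\,g(\log\rho).$$

Write $\xi_t=2g(\log\frac{t+1}t)=\log\frac{t+1}{t+p}$. Then
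$$2\Xi(T)=\log\frac1p+\sum_{t=1}^{T-1}\xi_t,\qquad \sum_{u=t}^{T-1}\xi_u=q\log\frac Tt+O(1/t). \tag{3}$$

### 3.3 Prediction Score Expectation

Write a normal quote in period $t$ as $N(m,pt/\nu)$. Define its *discrepancy* $d$ and a quantity $K$ by
$$d=\frac{Y_t-m}{\sqrt{pt}},\qquad K=\nu(d^2+1)-1-\log\nu\ \ge 0 .$$
Thus $K/2$ is the Kullback–Leibler divergence of the expert's posterior from the quote. Announcing $Y_t+c\sqrt{pt}$ has conditional expected reward
$$\tfrac12(K-c^2). \tag{4}$$
For the opening quote $N(0,T)$ we have $\nu=p$ and $\mathbb E d^2=r$, so $\mathbb EK=\log\frac1p$.

In a step into period $t$, we write $\delta=1/(t+1)$. Unprimed values of $m,P,\nu,d,K$ refer to the end of period $t+1$. Primed values refer to period $t$, before the expert acts.

**Lemma 2.** *Condition on $\mathcal F_{t+1}$.*

*(i) If $m'=m+\gamma\delta(U_t-m)$ for an $\mathcal F_{t+1}$-measurable $\gamma$, then $d'\sim N(\mu,\kappa\delta)$, where*
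$$\mu=\frac{1-\gamma\delta}{\sqrt{1-\delta}}\,d,\qquad \kappa=q+\frac{(\gamma-p)^2}p+\frac{(1-\gamma)^2}t .$$

*(ii) A passive step from any normal quote satisfies $\mathbb EK'\le K+\xi_t$. If $P\ge1/(t+1)$, then $\mathbb EK'\le K+\xi_t-p\delta d^2$.*

*Proof.* (i) By Lemma 1, $Y_t=Y_{t+1}+\delta(pU_t+qV_t-Y_{t+1})$. Therefore
$$Y_t-m'=(1-\gamma\delta)(Y_{t+1}-m)+\delta\big[(1-\gamma)(X_0-Y_{t+1})+(p-\gamma)(U_t-X_0)+q(V_t-X_0)\big].$$
The three terms in brackets are independent centered normals. Adding their variances and rescaling gives the claim.

(ii) Let $u=\Delta_t/P$, so that $u\nu=p/t$. By (1), $\mathbb E[\nu'(d'^2+1)]=(\nu(d^2+1)+u)/(1+u)$. Hence
$$\mathbb EK'-K=1-\frac{1+p/t}{1+u}-\log(1+u)+\log\frac{t+1}t-\frac{p\,d^2}{t(1+u)} .$$
Since $1-x\le-\log x$, the terms before the last total at most $\xi_t$. If $P\ge1/(t+1)$, then $t(1+u)\le t+1$. ∎

## 4 When a Calendar Is Optimal

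### 4.1 A Market That Neutralizes Timing

**Proposition 1.** *Let $1<\rho\le r$, and let $t_0$ be a period with $T/t_0\le\rho^n$. There is a market strategy against which every expert who makes at most $n+1$ predictions, all in periods $t\ge t_0$, earns at most $C_n(\rho)$ in expectation.*

The idea is to make the market's standardized error a martingale, even given the outcome. The expert's reward can then be bounded using only the lengths of the gaps between his predictions. We choose the quoted variances so that the best ratio between successive prediction times is $\rho$.

*Proof.* Use $s=1/t$ as a forward clock. A *round* begins at the opening or at a prediction, and ends at the next prediction. Let $s_0$ be its starting time. Let $m_0$ be the announced number, or $0$ in the opening round.

During the round the market quotes $N(m,f(s)^{-2})$, where $f(s)^2=s_0F(s/s_0)$. In the opening round $F(x)=2x-1$. In all later rounds
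$$F(x)=\begin{cases}(x+r)^2/(\rho+r),&1\le x\le\rho,\\ 2x+r-\rho,&x\ge\rho.\end{cases}$$
Between consecutive times $s<s'$, with new public signal $U$, the market updates its mean by
$$f(s')\,m'=f(s)\,m+\big(f(s')-f(s)\big)U .$$

The increment of $f(s)(X_0-m)$ is then $-(f(s')-f(s))(U-X_0)$. Given $X_0$ and the expert's past information, it has mean zero and variance
$$\frac{(f(s')-f(s))^2}{s'-s}\le\int_s^{s'}f'(v)^2\,dv .$$
If the round ends at the stopping time $s^*=xs_0$, optional stopping gives
$$\mathbb E\big[f(s^*)^2(X_0-m)^2\big]\le\mathbb E\Big[f(s_0)^2(X_0-m_0)^2+\int_1^x\frac{F'^2}{4F}\Big]. \tag{5}$$

We may assume that there are exactly $n+1$ rounds, numbered $0,\dots,n$. Otherwise, append fictitious truthful predictions in period $t_0$, allowing rounds of length zero. By (4) these have nonnegative expected reward.

Let round $i$ have ratio $x_i$ and end at time $s_i^*$ with the announcement $\hat y_i$. Put $Q_i=s_i^*(X_0-\hat y_i)^2/p-1$. By Lemma 1, $\mathbb EQ_i\ge0$. Twice the reward for this announcement is
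$$f(s_i^*)^2(X_0-m)^2-1-Q_i+\log\frac{x_i}{pF(x_i)} . \tag{6}$$
Set $\lambda=r/(\rho+r)\ge\frac12$ and $\beta=(1+r)/(\rho+r)<1$.

*The opening round.* Here $\mathbb E[f(s_0)^2X_0^2]=1$. By (5), the expectation of (6) is at most
$$\mathbb E\Big[\log\frac1p+\log\frac{x_0}{\sqrt{2x_0-1}}-Q_0\Big]\le\mathbb E\Big[\log\frac1p+\lambda\log x_0-Q_0\Big].$$

*Later rounds.* Here $f(s_0)^2(X_0-m_0)^2=\beta(Q_{i-1}+1)$. So the expectation of (6) is at most $\mathbb E[\beta Q_{i-1}-Q_i+G(x_i)]$, where
$$G(x)=\beta-1+\int_1^x\frac{F'^2}{4F}+\log\frac x{pF(x)} .$$
Substitution gives $G(\rho)=2g(\log\rho)$, and
$$G'(x)-\frac\lambda x=\begin{cases}\dfrac{(x-\rho)(x-r)}{x(x+r)(\rho+r)}\ \ge0,&1\le x<\rho,\\[3mm] \dfrac{(x-\rho)(\rho-r)}{xF(x)(\rho+r)}\ \le0,&x>\rho .\end{cases}$$
Both signs use $\rho\le r$. It follows that $G(x)\le2g(\log\rho)+\lambda\log(x/\rho)$ for every $x\ge1$.

Now add up the rounds. Each $\mathbb EQ_i$ has a negative coefficient, and $\prod_{i=0}^n x_i\le T/t_0\le\rho^n$. Twice the expected total reward is therefore at most $2C_n(\rho)$. ∎

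### 4.2 Beating the Calendar

**Proposition 2.** *Fix $\rho>\max\{1,r\}$. There is $\eta>0$ such that $\underline R(\lfloor\rho^{k-1}\rfloor,k)\ge C_{k-1}(\rho)+\eta k$ for all large $k$.*

*Proof.* Let $\ell=\log\rho$ and $\alpha=\rho/(\rho+r)>\frac12$. Then $g''(\ell)=-\alpha(1-\alpha)/2$. We construct a block of $n+1$ truthful predictions that spans logarithmic time $(n+1)\ell$ and guarantees more than $(n+1)g(\ell)$. We ignore rounding until the end.

The block starts just after a truthful prediction, and we condition on everything up to that point. Its first gap has logarithmic length $\ell-\varepsilon$ (*early*) or $\ell+\varepsilon$ (*late*). The other $n$ gaps divide the remainder equally.

At the early time, let $(m,P)$ be the passive state and put $\zeta=\sqrt P(X_0-m)$. Write $\sqrt P(Y-m)=\sqrt\theta D$, where $D$ is standard normal and $\theta=q(1-e^{\varepsilon}/\rho)$. Let $\varphi$ be bounded, with $\mathbb E\varphi(D)=0$. The expert speaks early with probability $(1+\varepsilon\varphi(D))/2$. Each branch thus has probability $\frac12$.

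*Reward against the passive quote.* Let $P'$ be the passive precision at the late time. By (1), the expected rewards for speaking early and late, given $D$, are
$$g(\ell-\varepsilon)+\frac\theta2(D^2-1)\qquad\text{and}\qquad g(\ell+\varepsilon)+\frac P{P'}\cdot\frac\theta2(D^2-1).$$
We have $P/P'=1-2\alpha\varepsilon+O(\varepsilon^2)$. The whole block therefore earns
$$(n+1)g(\ell)+\varepsilon^2\Big[\frac{\alpha\theta}2\mathbb E[\varphi(D)D^2]-\frac{\alpha(1-\alpha)}4\Big(1+\frac1n\Big)\Big]+O(\varepsilon^3).$$

*What a wary market can recover.* Only the first quote can be improved, since the later times are publicly determined. The pair $(D,\zeta)$ has correlation $\sqrt\theta$, and is independent of the public signals up to the early time and of the later public noises. Hence, given $X_0$ and all public signals, the two branches have probabilities $\omega_\pm/2$, where
$$\omega_\pm=1\pm\varepsilon\chi,\qquad\chi=\mathbb E[\varphi(D)\mid\zeta].$$
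Let $\bar\omega_\pm$ be the expectation of $\omega_\pm$ given the public signals available at the corresponding time. In each branch, the true posterior is the passive quote multiplied by $\omega_\pm/\bar\omega_\pm$. Since $\mathbb E\bar\omega_\pm=1$, Jensen's inequality bounds the market's gain by
$$\sum_\pm\frac12\mathbb E\Big[\omega_\pm\log\frac{\omega_\pm}{\bar\omega_\pm}\Big]\le\sum_\pm\frac12\mathbb E[\omega_\pm\log\omega_\pm]=\frac{\varepsilon^2}2\mathbb E\chi^2+O(\varepsilon^3).$$

*Choice of parameters.* Evaluate the resulting coefficient of $\varepsilon^2$ at the limiting value $\theta=q(1-1/\rho)$ and at $\varphi(D)=\frac\alpha{2\theta}(D^2-1)$. Then $\chi=\frac\alpha2(\zeta^2-1)$, and the coefficient is
$$\frac{\alpha^2}2-\frac{\alpha^2}4-\frac{\alpha(1-\alpha)}4\Big(1+\frac1n\Big).$$
Because $\alpha>\frac12$, this is positive for some fixed $n$. It stays positive for a bounded, centered $\varphi$ sufficiently close in $L^2$. Fix that $\varphi$, and then a small $\varepsilon$. The block gains a positive constant.

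Finally, predict at $T$ and concatenate blocks, rounding periods down. Our lower bound for a block is continuous in the ratios of its periods. So every block above some fixed period retains at least half its gain. Discarding the remaining predictions costs $O(1)$. ∎

### 4.3 The Exact Boundary

**Theorem 1.** *Fix $q\in(0,1)$ and $\rho>1$. Let $T=\lfloor\rho^{k-1}\rfloor$, and let the market be wary.*

*(i) If $\rho\le q/(1-q)$, then $C_{k-1}(\rho)-O(1)\le\underline R\le\overline R\le C_{k-1}(\rho)$. If $\rho$ is also an integer, then $\underline R=\overline R=C_{k-1}(\rho)$, and predicting truthfully in periods $\rho^{k-1},\dots,\rho,1$ is an equilibrium strategy.*

*(ii) If $\rho>q/(1-q)$, then for large $k$ the expert can guarantee $\Omega(k)$ more than any calendar guarantees.*

*Proof.* For (i), Proposition 1 with $t_0=1$ gives the upper bound. The calendar $\{\lfloor\rho^j\rfloor:0\le j<k\}$ guarantees $C_{k-1}(\rho)$ up to rounding errors. These total $\sum_jO(\rho^{-j})=O(1)$, and vanish for integer $\rho$. Part (ii) follows from Proposition 2 and Section 3.2. ∎

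## 5 The Cost of a Budget

Put $L=\log(T/k)$. In Sections 5.1–5.4 we assume that $k/\log T\to\infty$ and $T/k\to\infty$. Thus $L\to\infty$ and $L/k\to0$.

### 5.1 Discrepancy Cannot Be Avoided

Let $w=qL/k$. We first show that $k$ resets cannot keep the squared discrepancy much below $w$.

**Lemma 3.** *Suppose that in all steps into periods $t\ge k$, the market updates its mean as in Lemma 2(i), with $\gamma\in[0,1]$. Suppose that $\gamma$ changes by $O(\delta)$ between consecutive steps not separated by a prediction, and that the mean otherwise changes only at predictions. Then, uniformly over expert strategies,*
$$\mathbb E\sum_{t=k}^{T-1}\delta\min\{d^2,w\}\ \ge\ (1-o(1))\frac{qL^2}{6k}.$$

*Proof.* Let $\psi(x)=wx^2/3-x^4/6$ for $x^2\le w$, and $\psi(x)=w^2/6$ otherwise. Then $\psi'$ is Lipschitz, and
$$0\le\psi\le w^2/6,\qquad|x\psi'(x)|\le w^2,\qquad\tfrac12\psi''(x)\ge\tfrac w3-\min\{x^2,w\}\ \text{ a.e.}$$
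Condition on $\mathcal F_{t+1}$, and let $N$ be standard normal. The heat equation and Jensen's inequality give
$$\mathbb E\psi(d')-\psi(\mu)=\int_0^{\kappa\delta}\tfrac12\mathbb E\psi''(\mu+\sqrt vN)\,dv\ge\kappa\delta\Big(\frac w3-\min\{\mu^2,w\}-\kappa\delta\Big).$$
We have $\mu=(1+O(\delta))d$ and $q\le\kappa=O(1)$. Consequently
$$\delta\min\{d^2,w\}\ge\frac{\delta w}3-\frac{\mathbb E\psi(d')-\psi(d)}\kappa-O(\delta^2+\delta w^2).$$

Take expectations, sum over the steps, and group the terms $\psi/\kappa$ by period. In an interior period with no prediction, the two values of $\psi$ agree and $\kappa$ changes by $O(\delta)$, so the terms cancel up to $O(\delta w^2)$. A period with a prediction costs at most $w^2/(6q)$, as does the last period. The first period costs nothing. Since $\sum\delta=L+O(1/k)$, the sum is at least
$$\frac{wL}3-\frac{(k+1)w^2}{6q}-O\Big(\frac1k+Lw^2\Big)=(1-o(1))\frac{qL^2}{6k}.\qquad∎$$

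### 5.2 What the Market Can Withhold

**Proposition 3.** *We have*
$$\Xi-R^{\rm pas}\ge\Big(\frac{pq}{12}-o(1)\Big)\frac{L^2}k,\qquad \Xi-\overline R\ge\Big(\frac{q\min\{1+q,3p\}}{12}-o(1)\Big)\frac{L^2}k .$$

*Proof.* Let $R$ be the expected reward of an arbitrary expert strategy.

*Passive market.* A prediction resets $K$ to $c^2$. By (4), twice its expected reward is the drop in $K$. The precision always satisfies the hypothesis of Lemma 2(ii). Telescoping, and using $K\ge0$ at the end, we get
$$2R\le2\Xi(T)-p\,\mathbb E\sum_{t=1}^{T-1}\delta d^2 .$$
The passive gain is $\gamma=1$ before the first prediction, and $\gamma=1/(1+rt/t')$ after a prediction at $t'$. Lemma 3 applies and gives the claim.

*Wary market, $q\le\frac12$.* In periods $t\ge k$ the market uses the gain defined by $1-\gamma\delta=(1-\delta)^p$. It starts from $m=0$ and resets $m$ to each announcement. It uses $\nu=p$ until the first prediction, and $\nu=1-w$ afterwards. In periods $t<k$ it continues passively from its current state.

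After a prediction in a period $t\ge k$, we have $K=(1-w)c^2+j$, where
$$j=-w-\log(1-w)=w^2/2+O(w^3).$$
Twice the expected reward for that prediction is thus at most the drop in $K$, plus $j$.

In a step into a period $t\ge k$, Lemma 2(i) gives $\kappa=q+O(\delta)$ and
$$\mu^2=(1-\delta)^{1-2q}d^2\le\big(1-(1-2q)\delta\big)d^2 .$$
Since $\xi_t\ge q\delta$,
$$\mathbb EK'-K\le\xi_t-\delta\big[(1-\nu)q+\nu(1-2q)d^2\big]+O(\delta^2).$$
The bracket is at least $qw+(1-w)(1-2q)\min\{d^2,w\}$. This is immediate for $\nu=1-w$. For $\nu=p$ the bracket is at least $q^2$, which exceeds $w$ for large $T$.

Telescope again, using Lemma 3 above period $k$ and Lemma 2(ii) below it:
$$2R\le2\Xi(T)+\frac{kw^2}2-qwL-(1-2q)\frac{qL^2}{6k}+o\Big(\frac{L^2}k\Big)=2\Xi(T)-\Big(\frac{q(1+q)}6-o(1)\Big)\frac{L^2}k .$$

*Wary market, $q>\frac12$.* Now $r>1$, so $\rho=e^{L/k}\le r$ for large $T$. In periods $t\ge k$ the market follows Proposition 1, with $t_0=n=k$. It then continues passively, starting from its last quote if the expert was silent in period $k$, and from his prediction otherwise.

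Let $K_k$ be the value of $K$ at this switch. By Lemma 2(ii), the later periods earn at most $\frac12\mathbb EK_k+\frac12\sum_{t<k}\xi_t$. By (4), adding $\frac12\mathbb EK_k$ to the earlier rewards gives the reward of a modified strategy that always predicts truthfully in period $k$. That strategy makes at most $k+1$ predictions, so
$$R\le\tfrac12\log\tfrac1p+k\,g(L/k)+\tfrac12\sum_{t<k}\xi_t=\Xi(T)-\Big(\frac{pq}4-o(1)\Big)\frac{L^2}k, \tag{7}$$
by (2) and (3). ∎

### 5.3 What the Expert Can Secure

**Proposition 4.** *There are truthful strategies with at most $k$ predictions and shortfall at most $(c+o(1))L^2/k$ in each of these cases:*

*(i) a calendar, against every market strategy, with $c=pq/4$;*

*(ii) a threshold rule, against every market strategy, with $c=q(1+q)/12$;*

*(iii) a threshold rule, against the passive market, with $c=pq/12$.*

The threshold rule looks only at the private signals $V_t$. Its timing is then independent of the public signals given the outcome, which lets us bound what any market can learn from it.

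*Proof.* Let $t_0=\lceil k/\sqrt L\rceil$. Then
$$t_0=o(k),\qquad\log(T/t_0)=(1+o(1))L,\qquad1/t_0=o(L/k).$$
Each strategy predicts at $T$, and predicts in every period once it has made a prediction at or below $t_0$.

Define the *deficit* of a gap from $t'$ to $t$ as $\frac q2\log(t'/t)$ minus the reward at $t$. The final phase will begin in $[t_0/2,t_0]$. So by (3), the shortfall is at most the expected total deficit of the preceding gaps, plus $O(1/t_0)$.

For (i), divide the logarithmic time from $T$ to $t_0$ into $k-t_0$ equal gaps. After rounding, each has length $(1+o(1))L/k$, and (2) gives the claim.

*One threshold round.* Fix $\varepsilon>0$ and a large $M$, and put $b^2=(1+\varepsilon)qL/k$. Condition on everything up to a truthful prediction at $t'>t_0$. Then $\zeta=(X_0-Y_{t'})/\sqrt{pt'}$ is standard normal. For $t<t'$ define
$$x=\frac{t'}t-1,\qquad\tau=qx,\qquad S=\sqrt{pt'}\sum_{u=t}^{t'-1}r\Delta_u(V_u-Y_{t'}).$$
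By Lemma 1, we may write $S=\tau\zeta+W(\tau)$, where $W$ is a Brownian motion independent of $\zeta$. The new public signals amount to one observation of $\zeta$ with independent noise of precision $px$.

The expert predicts in the first period in which $|S|\ge b$ or $\tau\ge Mb^2$. From now on $x,\tau,S$ denote the values in that period, and $z=S^2/(1+\tau)$. Given the private signals up to that period,
$$\zeta\sim N\Big(\frac S{1+\tau},\frac1{1+\tau}\Big).$$
Since $\mathbb E\zeta^2=1$, this yields the exact identity
$$\mathbb E\frac{z-\tau}{1+\tau}=0. \tag{8}$$

While $t\ge t'/2$, the grid of possible values of $\tau$ has mesh $O(1/t_0)=o(b^2)$. As $Mb^2\to0$, the round ends within this range. After Brownian rescaling, the process $S/b$ is $b\zeta u+W(u)$, observed on a grid of vanishing mesh.

Let $\sigma$ be the exit time of $W$ from $(-1,1)$, and let $\sigma_M=\min\{\sigma,M\}$. Brownian motion crosses a level immediately after reaching it. Hence $(\tau,z)/b^2$ converges in law to $(\sigma_M,W(\sigma_M)^2)$, uniformly in $t'$. All moments converge too, since in the rescaled representation $\tau/b^2\le M+1$ and $|S|/b\le(M+1)|\zeta|+\max_{u\le M+1}|W(u)|$.

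Recall that $\mathbb E\sigma=1$ and $\mathbb E\sigma^2=5/3$. Letting $T\to\infty$ and then $M\to\infty$, we obtain
$$\frac{\mathbb E\tau}{b^2}\to1,\qquad\frac{\mathbb Ez^2}{b^4}\to1,\qquad\frac{\mathbb E\tau z}{b^4}\to1,\qquad\frac{\mathbb E\tau^2}{b^4}\to\frac53 . \tag{9}$$

*Deficit against any market.* Tell the market $\tau$ and $|S|$ as well; this can only lower the reward. The only relevant information it lacks is the sign $\epsilon_S$ of $S$, which by symmetry is uniform given $(\tau,|S|)$. Let $\mathbf U$ denote the public signals of the round. The expected reward is at least
$$I(\epsilon_S;\zeta\mid\tau,|S|,\mathbf U)=I(\epsilon_S;\zeta\mid\tau,|S|)-I(\epsilon_S;\mathbf U\mid\tau,|S|).$$
The equality holds because $\epsilon_S$ and $\mathbf U$ are independent given $(\zeta,\tau,|S|)$.

Both terms on the right describe a uniform sign observed in Gaussian noise. The signal-to-noise ratios are $z$ and $zpx/(1+x)\le pz\tau/q$. At ratio $z$ the mutual information is
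$$J(z)=z-\mathbb E\log\cosh(z+\sqrt zN),$$
with $N$ standard normal (see Guo, Shamai and Verdú 2005). The Gaussian capacity bound gives $J(z)\le z/2$. Also $J(z)\ge z/2-z^2/4-O(z^3)$ for all $z\ge0$. For $z\le1$ this follows from $\log\cosh y=y^2/2-y^4/12+O(y^6)$, and for $z>1$ from $J\ge0$.

By (8), $\mathbb E[\tau-z]=\mathbb E[\tau(\tau-z)]+O(b^6)$. The expected deficit is therefore at most
$$\mathbb E\Big[\frac q2\log\Big(1+\frac\tau q\Big)-\frac z2+\frac{z^2}4+\frac{pz\tau}{2q}\Big]+O(b^6)
=\mathbb E\Big[\frac{\tau(\tau-z)}2-\frac{\tau^2}{4q}+\frac{z^2}4+\frac{pz\tau}{2q}\Big]+O(b^6).$$
By (9), its ratio to $b^4$ tends to
$$\frac13-\frac5{12q}+\frac14+\frac p{2q}=\frac{1+q}{12q}.$$

*Deficit against the passive market.* The passive quote for $\zeta$ has precision $1+px$. Given $(\zeta,\tau)$, its expected squared standardized error is $1+(\zeta^2-1)/(1+px)$. The expert's precision is $1+x$. Twice the expected reward is thus
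$$\mathbb E\Big[\frac{z-\tau}{(1+\tau)(1+px)}+\log\frac{1+x}{1+px}\Big].$$
Using (8) and expanding, the expected deficit is $\frac p{2q}\mathbb E[\tau z-\tau^2/2]+O(b^6)$. By (9), its ratio to $b^4$ tends to $p/(12q)$.

*Keeping to the budget.* Run threshold rounds until a prediction falls at or below $t_0$, or until $k-t_0-1$ rounds have been used. In the latter case, wait until $t_0$ if it has not been reached. This uses at most $k$ predictions in all.

Each round has logarithmic length $O(L/k)$. For large $M$ and $T$, its conditional mean length is at least $(1+\varepsilon/2)L/k$. By Azuma's inequality, the rounds run out above $t_0$ with probability $e^{-\Omega(k)}$. The extra gap then has expected deficit $O(L)$, so it contributes $o(L^2/k)$.

There are at most $k$ rounds, and $kb^4=(1+\varepsilon)^2q^2L^2/k$. Letting $M\to\infty$ and $\varepsilon\to0$ sufficiently slowly proves (ii) and (iii). ∎

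### 5.4 The Optimal Shortfall

**Theorem 2.** *Fix $q\in(0,1)$. Suppose $k/\log T\to\infty$ and $T/k\to\infty$. Then*
$$\Xi(T)-R^{\rm pas}(T,k)=\Big(\frac{q(1-q)}{12}+o(1)\Big)\frac{\log^2(T/k)}k,$$
*and, for both $R=\underline R$ and $R=\overline R$,*
$$\Xi(T)-R(T,k)=\Big(\frac{q\min\{1+q,\,3-3q\}}{12}+o(1)\Big)\frac{\log^2(T/k)}k .$$
*Truthful strategies attain both constants. Calendars attain the wary constant if and only if $q\ge\frac12$.*

*Proof.* Combine Propositions 3 and 4. It remains to bound calendars for the last sentence. Adding periods to a calendar cannot lower its guarantee, as $g$ is nonnegative and subadditive. Add $T$ and all periods $t\le k$, which leaves at most $k+1$ gaps above $k$. Concavity then gives (7), with $(k+1)g(L/(k+1))$ in place of $k\,g(L/k)$. So no calendar improves on the constant $pq/4$, which exceeds $q(1+q)/12$ exactly when $q<\frac12$. ∎

Rewards are monotone in $k$, so we obtain the following.

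**Corollary 1.** *Fix $q\in(0,1)$ and $a>0$. In either market, the smallest budget that secures $\Xi(T)-a$ is $(c/a+o(1))\log^2T$, where $c$ is the corresponding constant in Theorem 2.*

### 5.5 Arbitrary Predictions

A richer language for predictions cannot reduce the order of the shortfall against a Bayesian market. This holds even if the market learns from past silences but does not condition on the current decision to speak.

**Theorem 3.** *For each $q\in(0,1)$ there is $c_0>0$ with the following property. Let $k\ge1$ and $T\ge55k$. Suppose the expert makes at most $k$ predictions, each an arbitrary density. Suppose the market knows his strategy and quotes its posterior given the public history, with or without conditioning on the event that he speaks now. Then his shortfall is at least $c_0\min\{L,L^2/k\}$, where $L=\log(T/k)$.*

We write $h$ for differential entropy. We use the entropy power inequality (Cover and Thomas 2006) in its conditional form: if $N\sim N(0,v)$ is independent of $(X,\mathcal G)$, then
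$$e^{2h(X+N\mid\mathcal G)}\ge e^{2h(X\mid\mathcal G)}+2\pi ev. \tag{10}$$
This follows from the unconditional form by Jensen's inequality.

*Proof.* Let $\mathcal H_t$ and $\mathcal G_t$ be the public information before and after the expert acts in period $t$. Let
$$\iota_t=h(X_0\mid\mathcal G_t)-\tfrac12\log(2\pi e\,pt)\ge0$$
be the information he has not disclosed.

*Undisclosed information is costly.* By properness, his expected reward in period $t$ is at most $I(X_0;\mathcal G_t\mid\mathcal H_t)$, under either kind of quote. By the chain rule these terms total
$$\tfrac12\log\frac Tp-\iota_1-\sum_{t<T}I(X_0;U_t\mid\mathcal G_{t+1}).$$
By (10) and convexity,
$$I(X_0;U_t\mid\mathcal G_{t+1})\ge\tfrac12\log\Big(1+\frac pte^{2\iota_{t+1}}\Big)\ge\tfrac12\log\Big(1+\frac pt\Big)+\frac{p\,\iota_{t+1}}{t+1}.$$
Comparing with (3), the shortfall is at least $p\sum_{t=1}^T\iota_t/t$.

*Silence leaves information undisclosed.* Let $\ell=L/(4k)$. For $k\le t\le Te^{-\ell}$, put $t'=\lceil te^\ell\rceil$. Let $\mathcal S_t$ be the event of silence in all periods $t\le u<t'$, and let $a_t$ be its probability.

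Let $\mathcal K$ consist of $\mathcal F_{t'}$ and the public signals through $t$. On $\mathcal S_t$ it determines the public history. Given $\mathcal K$, the variable $Y_t$ is normal with variance
$$v=\frac1{1/t+r/t'}-pt\ge pt\,q(1-e^{-\ell}).$$
Suppose $a_t>0$. Conditioning also on $\mathcal S_t$ leaves the density of $Y_t$ bounded by $(2\pi v)^{-1/2}/\Pr(\mathcal S_t\mid\mathcal K)$. Moreover $\mathbb E[1/\Pr(\mathcal S_t\mid\mathcal K)\mid\mathcal S_t]\le1/a_t$. So, under the law conditioned on $\mathcal S_t$, Jensen's inequality gives $h(Y_t\mid\mathcal K)\ge\frac12\log(2\pi va_t^2)$.

The variable $X_0-Y_t\sim N(0,pt)$ is independent of $\mathcal F_t$. Apply (10) on $\mathcal S_t$, and use the entropy bound $\frac12\log(2\pi e\,pt)$ on its complement. This gives
$$\iota_t\ge\frac{a_t}2\log\Big(1+\frac{a_t^2\,q(1-e^{-\ell})}e\Big)=\Omega\big(a_t^3\min\{\ell,1\}\big).$$

*Silence is frequent.* Give each period in $[k,Te^{-\ell}]$ the weight $1/t$. The total weight is at least $L-\ell\ge3L/4$. One prediction spoils the events $\mathcal S_t$ for periods of total weight at most $\ell+1/k$. Since $L\ge4$,
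$$\sum_t\frac{1-a_t}t\le k\ell+1\le\frac L2 .$$
The weighted mean of $a_t$ is therefore at least $\frac13$. By convexity $\sum_ta_t^3/t\ge L/36$, and the theorem follows. ∎

## 6 Discussion

### 6.1 Conclusions

The $T$ predictions of the unrestricted optimal strategy can be cut to order $\log^2T$ at a bounded cost, and no further. How to spend them depends on the audience. In the range of Theorem 2, adaptive timing divides the shortfall by three in a passive market. In a wary market it divides it by $\max\{1,3(1-q)/(1+q)\}$. An expert who knows at least half of the market's uncertainty thus gains nothing, to leading order, from choosing his moment.

### 6.2 Open Questions

When $\rho>q/(1-q)$, Theorem 1 shows that calendars are suboptimal for large $k$, but it does not identify the equilibrium. For arbitrary predicted densities, and for a market that learns only from past silences, Theorem 3 gives a lower bound without a sharp constant. It would be interesting to know whether the transition at $q=\frac12$ has a counterpart in those settings.
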